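# Worst-Case Optimal UCQ Rewriting for Linear and Sticky Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query (CQ) over a database and a linear or sticky set of tuple-generating dependencies (TGDs) can be answered by evaluating a union of CQs (UCQ) on the database alone. We determine how large this union has to be. Let the query have $n$ atoms, let the schema have $m$ predicates of arity at most $w$, and let the TGDs be constant-free and in the usual normal form. Gottlob, Orsi and Pieris bounded the number of CQs by $2^{O(m(wn)^w)}$ for sticky sets and by $O((m(wn)^w)^n)$ for linear sets. We show that the worst case is $2^{(1+o(1))\,nmw^w}$ for sticky sets and, when $m\ge2$, $(m\,w^{(2+o(1))w})^n$ for linear sets. Here $o(1)$ tends to zero as $w$ grows, uniformly in $n$ and $m$. Over every fixed schema, $2^{O(n)}$ CQs with $O(n)$ atoms each suffice. The upper bounds are attained by a resolution-based algorithm that never tests containment between CQs.

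## 1. Introduction

### 1.1 Ontological Databases

An ontological database consists of a relational database $D$ and a set $\Sigma$ of rules from which further facts follow. The answers to a query are the tuples that it returns in every model of $D$ and $\Sigma$. We take the rules to be TGDs, also called existential rules. Query answering is undecidable for arbitrary TGDs, and two of the main restrictions that make it decidable are *linearity* [CGL12] and *stickiness* [CGP12].

### 1.2 First-Order Rewritability

Under either restriction, the rules can be compiled into the query. For every CQ $q$ there is a UCQ, called a *perfect rewriting*, that returns on each database $D$ the answers to $q$ over $D$ and $\Sigma$. For instance, under the rule $\mathit{employee}(X)\to\exists Z\,\mathit{worksIn}(X,Z)$, the query $q(A)\leftarrow \mathit{worksIn}(A,B)$ is rewritten into its union with $q(A)\leftarrow\mathit{employee}(A)$. A conventional database system can then evaluate the union.

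### 1.3 Aims and Objectives

Every CQ of a rewriting has to be generated and evaluated, so their number is the basic cost of this method. Our aim is to find its worst-case value, together with an algorithm that does not exceed it.

Throughout, $n$ is the number of body-atoms of $q$, and the schema has $m$ predicates of arity at most $w$. TGDs contain no constants and are in *normal form*: the head is one atom, with at most one occurrence of an existential variable. Let $N_{\mathsf{lin}}(n,m,w)$ and $N_{\mathsf{st}}(n,m,w)$ be the maximum number of CQs in a smallest perfect rewriting, over all such queries and all linear, respectively sticky, sets.

### 1.4 The Existing Approach

Gottlob, Orsi and Pieris [GOP14] introduced the algorithm XRewrite and showed that it computes perfect rewritings for both classes. Their bounds on the number of CQs compare with ours as follows.

| | Lower bound [GOP14] | Upper bound [GOP14] | This paper (both bounds) |
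|---|---|---|---|
| sticky | $\Omega(2^{2^w})$ | $2^{O(m(wn)^w)}$ | $2^{(1+o(1))\,nmw^w}$ |
| linear, $m\ge2$ | $\Omega(m^n)$ | $O((m(wn)^w)^n)$ | $(m\,w^{(2+o(1))w})^n$ |

For a fixed sticky set, their upper bound is $2^{O(n^w)}$, and XRewrite can really generate $2^{n^w}$ CQs (Example 4.1). It was later observed that CQs with $O(n)$ atoms suffice for a fixed sticky set [OMCR22]. Counting all CQs of that size gives $2^{O(n\log n)}$. To our knowledge, this was the best bound for fixed sets of arbitrary arity in either class. The logarithm comes from the number of ways to identify query variables, and a bound on the size of each CQ does not remove it.

### 1.5 Summary of Contributions

**Theorem 1.1.** *Let $\Sigma$ be constant-free and in normal form.*

1. *If $\Sigma$ is sticky, the algorithm PRewrite of Section 4.2 computes a perfect rewriting with at most $2^{(1+\varepsilon(w))\,nmw^w}$ CQs, where $\varepsilon(w)=O(\log(2w)/\sqrt w)$. Each CQ has at most $nmw^w+nw^2$ atoms.*
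2. *If $\Sigma$ is linear, it computes a perfect rewriting with at most $(m(2w)^{2w})^n$ CQs, each with at most $n$ atoms.*
3. *As $w\to\infty$, uniformly in $n$ and $m$,*
$$N_{\mathsf{st}}(n,m,w)=2^{(1+o(1))\,nmw^w},\qquad N_{\mathsf{lin}}(n,m,w)=\big(m\,w^{(2+o(1))w}\big)^n,$$
*where the second equality assumes $m\ge2$.*

*In (1) and (2), the running time is the number of CQs returned times a polynomial in the sizes of the input and of the largest CQ returned.*

Thus, for a fixed ontology, a rewriting can be computed in time $2^{O(n)}$. This is optimal already for the single rule $s(X)\to r(X)$.

The sticky bound rests on three facts.

- All identifications of variables made in a derivation, however long, can be recovered from $O(nw^4)$ bits (Lemma 4.5).
- Apart from at most $nw^2$ exceptions, each atom of a generated CQ takes its query variables from a single atom of $q$ (Lemma 4.7).
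- The atoms with one predicate that belong to one atom of $q$ form an antichain in a poset with at most $2^{(1+o(1))w^w}$ antichains (Lemma 4.8).

We also obtain $2^{O(n)}$ CQs for every fixed *local* set of TGDs. By [OMCR22], this covers all first-order rewritable single-head sets over binary schemas.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the algorithm and proves Theorem 1.1. Section 5 treats further classes, and Section 6 concludes.

## 2. Related Work on Query Rewriting

The closest work is [GOP14]. We use its resolution framework, its preference for query variables in unifiers, and its lemma that new variables occur only once under sticky sets. That lemma was later used to bound the size of individual CQs in work on semantic acyclicity and containment [BGP16, BBP18]. Those papers also show that a single CQ may need exponentially many atoms in the arity. Thomazo [Tho13] abstracted the behavior of new variables into the notion of *backward shy* rules. Ostropolski-Nalewaja et al. [OMCR22] note that backward shy sets and local sets have rewritings whose CQs are of linear size.

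Rewriting by *pieces* is developed in [BLMS11], and König et al. [KLMT15] show that rewriting one piece at a time is complete. Our rewriting step is theirs, specialized to TGDs in normal form. What is new here is the bound on the CQs that this step can reach, and the matching lower bounds. Our count for linear TGDs groups query atoms in the same way as the tree witnesses of Kikot et al. [KKZ12] do for OWL 2 QL.

Another line of work studies more succinct target languages, such as positive existential formulas and non-recursive Datalog [GKK+14, BKK+18]. It does not determine the size of UCQ rewritings.

## 3. Definitions and Background

### 3.1 Technical Definitions

A CQ has the form $q(\mathbf A)\leftarrow a_1,\dots,a_n$. The variables in $\mathbf A$ are *distinguished*; they occur in the body and may be repeated in $\mathbf A$. A TGD $\sigma$ has a nonempty body and one head-atom. If the head contains an existential variable, its position is $\pi_\exists(\sigma)$. All other head-variables occur in the body. The arity bound $w$ is at least 1.

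We write $\mathit{ans}(q,D,\Sigma)$ for the tuples of constants that $q$ returns in every model of $D$ and $\Sigma$. The *chase* applies the TGDs to $D$ in a fair order and uses a fresh null for the existential variable of each application. A tuple of constants belongs to $\mathit{ans}(q,D,\Sigma)$ iff $q$ returns it on the chase; see [GOP14, Section 3.1]. A UCQ $Q$ is a *perfect rewriting* if $Q(D)=\mathit{ans}(q,D,\Sigma)$ for all $D$.

Queries and TGDs are constant-free. For queries this costs nothing. One replaces the constants by distinguished variables, rewrites, and substitutes them back, discarding the CQs that identify different constants. For TGDs some restriction is needed: the rules $s(X),s'(c)\to r(X)$, for arbitrarily many constants $c$, rule out any bound in terms of $n,m,w$.

As in [GOP14], the parameters $m$ and $w$ refer to the schema of the TGDs in normal form.

### 3.2 Concrete Classes of TGDs

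A set of TGDs is *linear* if every body is a single atom.

To define stickiness, *mark* body-variables by the following rules until nothing changes.

1. A body-variable that is missing from the head of its TGD is marked.
2. Let a body-variable $V$ occur in the head of its TGD at exactly the positions in $P$. If some body-atom in $\Sigma$ with the predicate of this head has marked variables at all positions in $P$, then $V$ is marked.

The set is *sticky* if no marked variable occurs twice in a body. In particular, a set in which every body-variable occurs in the head of its TGD is sticky.

## 4. UCQ Rewriting

### 4.1 An Informal Description

A rewriting step unifies some atoms of a CQ with the head of a TGD and replaces them by its body. XRewrite allows any set of atoms to which the TGD is applicable. This lets variables from unrelated query atoms meet.

**Example 4.1.** Let $w\ge2$. Take the sticky set consisting of $r'(X_1,\dots,X_w)\to r(X_1,\dots,X_w)$ and
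$$\sigma_i:\ s(X_i),\,r(X_1,\dots,X_w)\to s(X_i)\qquad(i\in[w]).$$
Let the query be $q(A_1,\dots,A_n)\leftarrow s(A_1),\dots,s(A_n)$. For any $j_1,\dots,j_w\in[n]$, rewriting $s(A_{j_i})$ with $\sigma_i$ adds an $r$-atom with $A_{j_i}$ at position $i$ and fresh variables elsewhere. XRewrite can resolve these $w$ atoms together into $r'(A_{j_1},\dots,A_{j_w})$. By repeating this it can add any set of such atoms to $q$, which gives $2^{n^w}$ inequivalent CQs. ∎

We therefore resolve several atoms together only when they share the variable at the existential position. The example also shows that repeated use of $\sigma_1$ piles up atoms that differ only in fresh variables. Such atoms have to be deleted for the process to stop.

Even the restricted step can identify variables that are far apart.

**Example 4.2.** Take $s(X),s(Y)\to\exists Z\,r(X,Y,Z)$ and $r(X,Y,Z)\to s(Z)$. Let a Boolean query consist of the two chains
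$$r(A_1,Y_1,Z),\ r(A_2,Y_2,Y_1),\ \dots\qquad\text{and}\qquad r(B_1,Y_1',Z),\ r(B_2,Y_2',Y_1'),\ \dots$$
Resolving the two atoms that contain $Z$ identifies $A_1$ with $B_1$ and $Y_1$ with $Y_1'$. After $s(Y_1)$ has been rewritten, resolving the atoms that contain $Y_1$ identifies $A_2$ with $B_2$, and so on. ∎

Here each identification is triggered by an earlier one, as in congruence closure [NO80]. We shall exploit this to describe the identifications without naming the variables involved, which would cost $\log n$ bits each.

### 4.2 The Algorithm PRewrite

Fix the input query $q$, with atoms $a_1,\dots,a_n$, and an order on its variables. These variables are *old*, and all others are *new*. Bodies of generated CQs are multisets of atoms.

**Definition 4.3 (Piece).** Let $S$ be a nonempty collection of body-atoms of a CQ $p$, all with the predicate of the head of $\sigma$. Then $S$ is a *piece* for $\sigma$ in either of two cases:

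- $\sigma$ has no existential variable and $|S|=1$;
- $\sigma$ has an existential variable, $S$ consists of all atoms that contain some non-distinguished variable $Z$, and $Z$ occurs in each of them only at position $\pi_\exists(\sigma)$.

**Rewriting step.** Take a copy of $\sigma$ with fresh variables, and replace a piece $S$ by its body. Then apply to the whole CQ a most general unifier of $S$ and the head of $\sigma$. The unifier sends each class of unified variables to its least old variable, if there is one. In the second case of Definition 4.3, $Z$ is unified only with the existential variable and disappears. We say that the step *removes* $Z$.

**Deletion step.** Delete a body-atom $b$ if it can be mapped to another body-atom by a substitution that changes only new variables occurring in no atom except $b$. The result is an equivalent CQ.

> **PRewrite**$(q,\Sigma)$
>
> 1. Set $Q:=\{q\}$, with $q$ unexplored.
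> 2. While $Q$ has an unexplored CQ $p$, mark $p$ as explored and do the following for every $\sigma\in\Sigma$ and every piece $S$ of $p$ for $\sigma$.
>    - Compute the result $p'$ of the rewriting step.
>    - In *deleting mode*, apply deletion steps to $p'$ for as long as possible.
>    - Add $p'$ to $Q$ as unexplored, unless it is already there up to a renaming of new variables.
> 3. Return $Q$.

For sticky sets we use deleting mode. For linear sets we use *plain mode*, which has no deletion steps.

### 4.3 Derivations and Their Frames

Every generated CQ $p$ has a *derivation* $q=p_0,p_1,\dots,p_T=p$. Step $t$ is a rewriting step with a copy $\sigma_t$ of a TGD, possibly followed by deletions.

It is convenient to postpone the substitutions. The *raw atoms* are the atoms of $q$ and the body-atoms of the $\sigma_t$, with their original variables. Step $t$ consumes some raw atoms, its *inputs*, and creates the body-atoms of $\sigma_t$. A raw atom is *live* from its creation until it is consumed or deleted.

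Step $t$ equates each input, position by position, with the head of $\sigma_t$. Let $\sim_t$ be the equivalence on variables generated by the equations of the first $t$ steps, and write $\sim$ for $\sim_T$. A class is *old* if it contains a variable of $q$, and *new* otherwise. The CQ $p_t$ consists of the head of $q$ and the live atoms, with every variable replaced by the representative of its $\sim_t$-class.

A CQ is *separated* if no new variable occurs in two of its atoms. A derivation is separated if all its CQs are. The following facts are immediate.

- **(F1)** A class changed by step $t$ is a union of one or more head-variables of $\sigma_t$ and of $\sim_{t-1}$-classes that meet the inputs.
- **(F2)** Once a class has been removed, it meets no live atom and never changes again.
- **(F3)** In a separated derivation, a new class that meets a live atom $b$ does not change while $b$ remains live.

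A step is *global* if it removes an old class, and *local* otherwise. In a separated derivation, a local step has just one input. The *leader* of a global step is the least variable of $q$ in the class that it removes. By (F2), different global steps have inequivalent leaders, so there are at most $nw$ global steps. We write $H_X$ for the head of the TGD copy used by the step with leader $X$.

The *roots* are the atoms $a_i$ and $H_X$. Each raw atom is assigned a root:

- $a_i$ is its own root;
- the atoms created by the global step with leader $X$ have root $H_X$;
- the atoms created by a local step of a separated derivation inherit the root of its input.

A $\sim_t$-class is *rooted* if it contains a variable of a root that exists after $t$ steps. Every old class is rooted.

**Lemma 4.4.** *In a separated derivation, let $b$ be live after $t$ steps. Every rooted $\sim_t$-class that meets $b$ also meets the root of $b$.*

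*Proof.* We use induction on $t$; the case $t=0$ is trivial. Let $U$ be a variable of $b$ whose $\sim_t$-class is rooted.

Suppose that $b$ was live before step $t$. If the class of $U$ was rooted then, the induction hypothesis applies. Otherwise it was new, so by (F3) it is unchanged and still not rooted, which is a contradiction.

Suppose that step $t$ creates $b$. Then $U$ occurs in the head of $\sigma_t$, since otherwise its class is $\{U\}$ and is not rooted. If the step is global, this head is the root of $b$. If it is local, no root is added. By (F1), the class of $U$ then contains a rooted $\sim_{t-1}$-class that meets the input. By induction this class meets the root of the input, which is the root of $b$. ∎

A *slot* is a pair $(R,i)$, where $R$ is a root and $i\in[w]$. Here a root is named by its index in $q$ or by its leader. The slot holds the variable $R[i]$ at position $i$, and is empty if $i$ exceeds the arity.

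The *frame* of a derivation consists of its set of leaders and of the equivalence that $\sim$ induces on slots, with empty slots as singletons. The frame determines the head of $p$. For each slot it also determines the old variable, if any, that represents the class of that slot.

**Lemma 4.5.** *The separated derivations starting from $q$ have at most $2^{O(nw^4)}$ different frames.*

*Proof.* Encode a derivation by its set of leaders and, for every root $R$, by the sets
$$E_R=\{(i,j): R[i]\sim R[j]\},$$
$$K_R=\{(i,j,k): R[i]\sim X\text{ and }R[j]\sim H_X[k]\text{ for some leader }X\}.$$
The leader $X$ is not recorded in $K_R$. The code therefore has at most $nw+n(w+1)(w^2+w^3)$ bits.

Let $\approx$ be the least equivalence on slots with the following properties.

1. Slots of atoms of $q$ that hold the same variable are equivalent.
2. If $(i,j)\in E_R$, then $(R,i)\approx(R,j)$.
3. If $(i,j,k)\in K_R$, and $(R,i)$ is equivalent to a slot of an atom of $q$ that holds the leader $X$, then $(R,j)\approx(H_X,k)$.

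This relation depends only on $q$ and the code. We show that it is the equivalence of the frame.

The equivalence of the frame clearly satisfies (1) and (2). It satisfies (3) because a class contains at most one leader. Hence it contains $\approx$.

For the converse, we show by induction on $t$ that two slots existing after $t$ steps are $\approx$-equivalent whenever their variables are $\sim_t$-equivalent. For $t=0$ this is (1). For $t>0$ it suffices to consider a class $C$ changed by step $t$.

*Local step.* Let the input have root $R$. By (F1), each slot in $C$ lies in a $\sim_{t-1}$-class that meets the input. By Lemma 4.4 and the induction hypothesis, it is $\approx$-equivalent to a slot of $R$ in $C$. All slots of $R$ in $C$ are $\approx$-equivalent by (2).

*Global step with leader $X$.* By (F1), $C$ contains some $H_X[k]$. We claim that every slot $x$ in $C$ satisfies $x\approx(H_X,k)$. If $x$ is a slot of $H_X$, this is (2).

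Otherwise the $\sim_{t-1}$-class of $x$ meets an input $b$, with root $R$, say. Lemma 4.4 and the induction hypothesis give $j$ with $R[j]\in C$ and $x\approx(R,j)$. The $\sim_{t-1}$-class of $X$ also meets $b$. In the same way we obtain $i$ such that $R[i]\sim_{t-1}X$ and $(R,i)$ is $\approx$-equivalent to a slot of $q$ that holds $X$. Then $(i,j,k)\in K_R$, and (3) gives $(R,j)\approx(H_X,k)$. ∎

### 4.4 Termination and the Size of the Rewriting

We begin with sticky sets. The atom $a_i$ is an *ancestor* of a step if it is an input of that step, or an ancestor of a step that created one of its inputs. Every step has an ancestor. Part (2) of the next lemma is the invariant of [GOP14], which we prove again for our steps.

**Lemma 4.6.** *Let $\Sigma$ be sticky. In every derivation:*

1. *if $a_i$ is an ancestor of step $t$, each unmarked body-variable of $\sigma_t$ is $\sim_t$-equivalent to a variable of $a_i$;*
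2. *every new variable occurs at most once in $p_t$.*

*Proof.* (1) We use induction on $t$. An unmarked body-variable $V$ occurs in the head. If $a_i$ is an input, we are done. Otherwise some input $b$ was created by an earlier step with ancestor $a_i$. If $b$ had marked variables at all the head-positions of $V$, then $V$ would be marked. So $V$ is equated with an unmarked body-variable of that earlier step.

(2) Assume the claim for $p_{t-1}$. Then the following holds for each body-variable $V$ of $\sigma_t$:

> (∗) If all input variables at the head-positions of $V$ lie in new $\sim_{t-1}$-classes, then the $\sim_t$-class of $V$ is new, contains no other variable of $\sigma_t$, and meets no earlier atom that is still live.

Indeed, each of those classes has only that one occurrence in $p_{t-1}$.

Now take a new $\sim_t$-class that meets a live atom. If it contains no body-variable of $\sigma_t$, it is unchanged and occurs once. If it contains a body-variable $V$, then (∗) applies to $V$. Moreover, $V$ is marked by (1), so it occurs once in the body of $\sigma_t$. ∎

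In particular, derivations under sticky sets are separated.

**Lemma 4.7.** *Let $\Sigma$ be sticky. The live atoms at the end of a derivation can be partitioned into sets $M_1,\dots,M_n$ and sets $B_X$, one for each leader $X$, such that:*

- *every old class that meets an atom of $M_i$ also meets $a_i$;*
- *the atoms of $B_X$ have root $H_X$, and $|B_X|\le w$.*

*Proof.* Give each root an *owner*. The owner of $a_i$ is $a_i$, and the owner of $H_X$ is any ancestor of the step with leader $X$. The owner of a root $R$ is then an ancestor of every step that creates atoms with root $R$.

Call a position of a raw atom $b$ *foreign* if its variable

- lies in an old class immediately after $b$ is created, and
- is not $\sim$-equivalent to a variable of the owner of the root of $b$.

The atoms of $q$ have no foreign positions. By (F3), whether a variable of $b$ lies in an old class does not change while $b$ is live.

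Let $V$ stand at a foreign position of an atom created by step $t$. By Lemma 4.6(1), $V$ is marked, so this is its only occurrence in the body of $\sigma_t$. As its class is old, $V$ occurs in the head. Hence a global step creates at most $w$ foreign positions.

If the step is local, then by (∗) the input has a variable from an old $\sim_{t-1}$-class at some head-position of $V$. That variable is equivalent to $V$, so this position of the input is foreign. Different variables $V$ have disjoint sets of head-positions. Hence a local step creates no more foreign positions than it consumes.

It follows that the live atoms with root $a_i$ have no foreign positions, and those with root $H_X$ have at most $w$ in total. Let $B_X$ contain the live atoms with root $H_X$ that have a foreign position. Put every other live atom into $M_i$, where $a_i$ is the owner of its root. ∎

Let $\Pi=([w]\cup\{\star\})^w$. Write $x\preceq y$ if the word $x$ arises from $y$ by replacing zero or more letters by $\star$. The next lemma is proved in the Appendix.

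**Lemma 4.8.** *Every antichain of $\Pi$ has at most $w^w$ elements. The number $\alpha(w)$ of antichains satisfies $\log_2\alpha(w)\le\big(1+O(\log(2w)/\sqrt w)\big)w^w$.*

**Theorem 4.9.** *If $\Sigma$ is sticky, PRewrite terminates in deleting mode. It returns at most $2^{(1+O(\log(2w)/\sqrt w))\,nmw^w}$ CQs, each with at most $nmw^w+nw^2$ atoms.*

*Proof.* Take a derivation of a generated CQ $p$, and the partition of Lemma 4.7. Describe an atom of $M_i$ by its predicate and a word in $\Pi$. A variable in an old class is written as the first position of $a_i$ in that class. A variable in a new class is written as $\star$, and the word is padded with $\star$ to length $w$. Describe the atoms of $B_X$ in the same way relative to $H_X$, which is possible by Lemma 4.4.

New variables occur only once. So the frame and these descriptions determine $p$ up to a renaming of new variables.

Suppose two different atoms of $M_i$ have the same predicate and words $x\preceq y$. Then the first can be deleted, which is impossible in a generated CQ. So for each $i$ and each predicate, the words are distinct and form an antichain. Lemma 4.8 now gives the bound on the number of atoms.

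There are at most $nw$ sets $B_X$, each with at most $w$ atoms. By Lemma 4.5, the number of possible CQs $p$ is therefore at most
$$2^{O(nw^4)}\cdot\big(m(w+1)^w+1\big)^{nw^2}\cdot\alpha(w)^{nm}.$$
The logarithm of the first two factors is $O(nw^4+nw^2\log m)$, which is $O(nmw^w/\sqrt w)$. Lemma 4.8 bounds the third factor. The algorithm stores each CQ once up to renaming and explores it once, so it terminates. ∎

For linear sets a shorter code is available.

**Theorem 4.10.** *If $\Sigma$ is linear, PRewrite terminates in plain mode. It returns at most $(m(2w)^{2w})^n$ CQs, each separated and with at most $n$ atoms.*

*Proof.* Take a derivation of $p$. Each step creates one atom and nothing is deleted. Thus each $a_i$ has a unique live descendant $e_i$, possibly $a_i$ itself, and every live atom is some $e_i$.

The *tree* of a live atom $e$ consists of the $a_i$ with $e_i=e$ and the TGD copies used on the way from them to $e$. Every equation relates two variables of one tree, and different trees share only variables of $q$. In particular, $p$ is separated.

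For each $i$, record the predicate of $e_i$ and the equivalence that $\sim$ induces on the at most $2w$ positions of $a_i$ and $e_i$. There are at most $(m(2w)^{2w})^n$ records. We recover $p$ from its record in three stages.

*(a) The removed variables.* A variable of $a_i$ is equivalent to a variable of $e_i$ iff its class has not been removed. This follows from (F2) and from the fact that all non-existential head-variables of a TGD occur in its only body-atom.

*(b) The live atoms.* Join $i$ and $j$ if $a_i$ and $a_j$ share a variable whose class has been removed. We claim that $e_i$ and $e_j$ are the same raw atom iff $i$ and $j$ are connected.

Suppose $a_i$ and $a_j$ share a variable whose class is removed at step $t$. By (a), applied to the first $t-1$ steps, both descendants meet that class. Hence both are inputs of step $t$.

The converse follows by induction on the steps. Two inputs of one step contain variables of the class that it removes, and these are linked by a chain of earlier equations. The chain passes from one tree to another only at variables of $q$, all of which lie in the removed class. The query atoms within each tree are connected by induction.

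*(c) The identifications.* Consider the variables of the live atoms and the unremoved variables of $q$. If two of them are equivalent, a chain of equations between them splits into segments that each lie within one tree. Each end of a segment is a variable of the live atom $e$ of that tree, or an unremoved variable of one of its query atoms. By (a), each end is recorded as equivalent to a position of $e$, and these two positions are recorded as equivalent. So the recorded equivalences generate $\sim$ on all these variables.

Hence the record determines $p$ up to a renaming of new variables. Termination follows as before. ∎

In both theorems, a CQ has at most one piece per atom and TGD, and each step takes polynomial time. A separated CQ has a canonical form, obtained by numbering the new variables within each atom and sorting the atoms. Storing these forms in a trie gives the running time stated in Theorem 1.1.

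### 4.5 Matching Lower Bounds

We use a standard product argument. For tuples of equal length, $\mathbf c\otimes\mathbf c'$ is the tuple of pairs of corresponding entries. The database $D\times D'$ consists of the atoms $r(\mathbf c\otimes\mathbf c')$ with $r(\mathbf c)\in D$ and $r(\mathbf c')\in D'$.

**Lemma 4.11.** *Let $\mathbf c_\chi\in\mathit{ans}(q,D_\chi,\Sigma)$ for all $\chi\in J$. Suppose that $\mathbf c_\chi\otimes\mathbf c_{\chi'}\notin\mathit{ans}(q,D_\chi\times D_{\chi'},\Sigma)$ whenever $\chi\ne\chi'$. Then every perfect rewriting has at least $|J|$ CQs.*

*Proof.* For each $\chi$, some CQ of the rewriting returns $\mathbf c_\chi$ on $D_\chi$. If one CQ did so for two indices, it would return the product tuple on the product database. ∎

**Theorem 4.12.** *Let $n\ge1$.*

1. *If $w\ge3$, then $\log_2N_{\mathsf{st}}(n,m,w)\ge n\big(mw^w-w^2-1-\log_2(mw^w)\big)$.*
2. *If $m\ge4w+4$, some sticky set with $O(mw+w^4)$ symbols and some CQ with $n$ atoms require at least $2^{nmw^w/4}$ CQs.*
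3. *If $1\le k\le w$, then $N_{\mathsf{lin}}(n,m,w)\ge\big((m-1)k^{2(w-k)}\big)^n$.*

*Proof.* All predicates have arity $w$, and one of them is called $r$. The query is always
$$q(\mathbf A_1,\dots,\mathbf A_n)\leftarrow r(\mathbf A_1),\dots,r(\mathbf A_n),$$
with $nw$ distinct variables. Let $\mathbf X=(X_1,\dots,X_w)$. In (1) and (2), the answer tuple is $(\mathbf c_1,\dots,\mathbf c_n)$, with $nw$ distinct constants. In these two parts every body-variable occurs in the head, so the sets are sticky.

(1) Call an atom $r(x,y,\dots,y)$ an *edge* from $x$ to $y$, where $x=y$ is allowed. Let $G$ consist of the edges from $X_i$ to $X_{i+1}$, for $i<w$. Let $U$ consist of all atoms over $X_1,\dots,X_w$ except the edges and $r(\mathbf X)$. Its size is $u=mw^w-w^2-1$. The set $\Sigma$ contains the TGD
$$G\cup F\to r(\mathbf X)$$
for every $F\subseteq U$ of size $\lfloor u/2\rfloor$.

For a sequence $\chi=(F_1,\dots,F_n)$ of such sets, let $D_\chi$ be the union of the sets $G\cup F_i$ with $\mathbf X$ replaced by $\mathbf c_i$. Every $r(\mathbf c_i)$ follows from $D_\chi$.

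An atom of $D_\chi\times D_{\chi'}$ is an edge iff both its projections are edges. So $G$ can be mapped into the product only by sending $\mathbf X$ to some $\mathbf c_i\otimes\mathbf c_j$. Applying a TGD adds $r(\mathbf c_i\otimes\mathbf c_j)$, which is not an edge because $w\ge3$. These tuples have pairwise disjoint entries, and $r(\mathbf X)$ occurs in no body. Hence the added atoms enable no further application.

Thus $r(\mathbf c_i\otimes\mathbf c_i)$ follows from the product iff $F_i\cap F_i'$ has a subset of size $\lfloor u/2\rfloor$, that is, iff $F_i=F_i'$. Lemma 4.11 gives at least $\binom{u}{\lfloor u/2\rfloor}^n\ge(2^u/(u+1))^n$ CQs.

(2) Let $l=\lfloor(m-2w-1)/2\rfloor$, so that $l\ge m/4$. Use predicates $g_0=r,g_1,\dots,g_{2w}$ and $s_j,s_j'$ for $j\in[l]$. A *move* leaves a tuple unchanged, swaps two entries, or overwrites one entry with another. The TGDs are
$$\{g_{i+1}(\mathbf Y):\mathbf Y\text{ arises from }\mathbf X\text{ by one move}\}\to g_i(\mathbf X)\qquad(0\le i<2w),$$
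$$s_1(\mathbf X),\dots,s_l(\mathbf X)\to g_{2w}(\mathbf X),\qquad\qquad s_j'(\mathbf X)\to s_j(\mathbf X)\quad(j\in[l]).$$

From a tuple $\mathbf c$ with distinct entries, $2w$ moves reach every $w$-tuple over these entries: first overwrite to obtain the right multiplicities, then swap. So, on a database without $g_i$-atoms, $r(\mathbf c)$ follows iff $s_j(\mathbf d)$ or $s_j'(\mathbf d)$ is present for every $j$ and every such tuple $\mathbf d$.

Let $D_\chi$ contain exactly one of these two atoms for each $i\in[n]$, each $j\in[l]$ and each $\mathbf d$ over $\mathbf c_i$. There are $2^{nlw^w}$ choices. If two of them differ at $(i,j,\mathbf d)$, their product has neither atom on $\mathbf d\otimes\mathbf d$. Then $r(\mathbf c_i\otimes\mathbf c_i)$ does not follow, and Lemma 4.11 applies.

(3) Let $\mathbf Y=(Y_1,\dots,Y_k)$. Take all TGDs $s(\mathbf Y,\mathbf U)\to r(\mathbf Y,\mathbf V)$ with $s\ne r$ and $\mathbf U,\mathbf V\in\{Y_1,\dots,Y_k\}^{w-k}$. Fix $k$-tuples $\mathbf d_1,\dots,\mathbf d_n$ with $nk$ distinct constants. For a sequence $\chi$ of $n$ TGDs, replace $\mathbf Y$ by $\mathbf d_i$ in the $i$-th one. The resulting bodies form $D_\chi$, and the arguments of the heads form $\mathbf c_\chi$.

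Suppose that $\mathbf c_\chi\otimes\mathbf c_{\chi'}$ is an answer on the product. Its $i$-th block must come from one TGD application, which sends $\mathbf Y$ to $\mathbf d_i\otimes\mathbf d_i$. All entries in the body and head of this application are then pairs $(d,d)$ with $d$ in $\mathbf d_i$. Each of the two databases has only one atom over $\mathbf d_i$. Hence the $i$-th TGDs of $\chi$ and $\chi'$ have the same body and the same head. So $\chi=\chi'$, and Lemma 4.11 applies. ∎

Part (1) uses very many TGDs. Part (2) shows that, for $m\ge4w+4$, a set of polynomial size already gives the right exponent up to a constant factor. For $k=\lceil w/\log_2w\rceil$ and $m\ge2$, the bound in (3) is $(m\,w^{(2-o(1))w})^n$.

When $n$ is small compared with $w$, this last bound exceeds the linear upper bound quoted from [GOP14]. The reason is that the count there concerns bodies only, whereas CQs with the same body can have different heads.

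### 4.6 Correctness of PRewrite

The argument follows [GOP14, KLMT15]. We include it to cover the deletion step.

**Theorem 4.13.** *For every set $\Sigma$ and in either mode, if PRewrite terminates, its output $Q$ is a perfect rewriting.*

*Proof.* *Soundness.* Deletion preserves equivalence. Let $p'$ arise from $p$ by a rewriting step with piece $S$, TGD $\sigma$ and unifier $\gamma$. Let $h$ map $p'$ into a model $I$ of $\Sigma$. Then $h\circ\gamma$ maps the body of $\sigma$, and the atoms of $p$ outside $S$, into $I$. So $I$ contains a corresponding instance of the head of $\sigma$.

If the step removes $Z$, send $Z$ to the witness of the existential variable. This is harmless, since $Z$ is not distinguished and occurs only at position $\pi_\exists(\sigma)$ in $S$. Now $S$ is mapped to the head instance, and $p$ returns the same tuple on $I$. By induction, $Q(D)\subseteq\mathit{ans}(q,D,\Sigma)$.

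*Completeness.* Let $\mathbf c\in\mathit{ans}(q,D,\Sigma)$. The *rank* of a chase atom is the number of the chase step that first adds it, and is 0 for atoms of $D$. Consider the pairs $(p,h)$ where $p\in Q$ and $h$ maps $p$ into the chase with answer $\mathbf c$. Such pairs exist because $q\in Q$. Choose one for which the multiset of ranks of the images of the body-atoms is least in the well-founded multiset order.

Suppose that the largest rank is positive and is attained by $h(b)$. Let this atom be added by applying $\sigma$ with an assignment $\lambda$, extended to the fresh null if there is one.

If $\sigma$ has no existential variable, let $S=\{b\}$. Otherwise let $Z$ be the variable of $b$ at position $\pi_\exists(\sigma)$, and let $S$ consist of the atoms that contain $Z$. Among the atoms of at most this rank, the null $h(Z)$ occurs only in $h(b)$, and only at that position. Hence $Z$ is not distinguished, $S$ is a piece, and $h$ maps all of $S$ to $h(b)$.

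In both cases $h\cup\lambda$ unifies $S$ with the head of $\sigma$, so it factors through the most general unifier. The result of the rewriting step therefore maps into the chase with answer $\mathbf c$, and the atoms of $S$ have been replaced by atoms of smaller rank. Deletions can only decrease the multiset further. The resulting CQ is in $Q$ up to renaming, which contradicts minimality. So all ranks are 0, and $\mathbf c\in p(D)$. ∎

Theorems 4.9, 4.10, 4.12 and 4.13 together prove Theorem 1.1.

## 5. More Expressive Classes of TGDs

Lemma 4.5 does not use stickiness. It needs only separation, which is the kind of invariant used for sticky-join sets in [GOP14] and for backward shy sets in [Tho13].

**Theorem 5.1.** *If every CQ generated from $q$ and $\Sigma$ in deleting mode is separated, then PRewrite terminates with a perfect rewriting of at most $2^{O(nmw^{w+1})}$ CQs.*

*Proof.* By Lemma 4.4, an atom can be described by its predicate, a position of its root for each occurrence of an old variable, and the equalities among its remaining positions. Let $\beta_j$ be the number of partitions of a $j$-element set. The number of descriptions per root is at most
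$$m\sum_j\binom wj w^{w-j}\beta_j\le mw^w\sum_j\frac{\beta_j}{j!}=e^{e-1}mw^w.$$
After deletion, no two atoms with the same root have the same description. The frame and the sets of descriptions for the at most $n(w+1)$ roots determine the CQ. Now apply Lemma 4.5 and Theorem 4.13. ∎

A second extension uses the Skolem chase $\mathit{sk}(D)$, in which nulls are terms built from the constants of $D$. A homomorphism between databases, applied to the constants inside terms, is a homomorphism between their Skolem chases. Following [OMCR22], $\Sigma$ is *local* if there is an $\ell$ such that, for every $D$, each atom of $\mathit{sk}(D)$ lies in $\mathit{sk}(F)$ for some $F\subseteq D$ with $|F|\le\ell$. That paper proves that every first-order rewritable set of single-head TGDs with predicates of arity at most two is local.

**Theorem 5.2.** *For a fixed local set $\Sigma$ over a fixed schema, every CQ with $n$ atoms has a perfect rewriting of $2^{O(n)}$ CQs, each with at most $\ell n$ atoms.*

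*Proof.* Let $h$ map $q$ into $\mathit{sk}(D)$, sending the distinguished variables to constants. Choose $F_i\subseteq D$ with $|F_i|\le\ell$ and $h(a_i)\in\mathit{sk}(F_i)$. For a variable $X$, let $L_X$ list the distinct constants in the term $h(X)$ in order of first occurrence. If $X$ occurs in $a_i$, these constants occur in $F_i$.

Number the constants of each $F_i$ separately. In this numbering, record $F_i$ and the lists $L_X$ for the variables of $a_i$. There are $2^{O(n)}$ records.

From a record, build a CQ $p$ as follows. Take disjoint copies of the $F_i$, with their constants turned into variables. Whenever $X$ occurs in both $a_i$ and $a_j$, identify the two copies of $L_X$ entry by entry. In the head, replace each distinguished variable $X$ by the only entry of $L_X$.

The CQ $p$ maps into $D$ with the answer given by $h$. Moreover, let $g_i$ send $F_i$ to its copy in $p$. The term $g_i(h(X))$ is the same for all $a_i$ that contain $X$. These terms define a homomorphism from $q$ into the Skolem chase of the body of $p$, and it preserves the head. So $p$ returns only correct answers. The union over all records that arise is therefore a perfect rewriting. ∎

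## 6. Conclusions

For constant-free TGDs in normal form, we have determined the worst-case number of CQs in a rewriting under linearity and under stickiness, including the leading constant in the exponent as the arity grows. Resolving one piece at a time, with a simple deletion rule in the sticky case, attains these bounds.

Three questions remain. We do not know the exact base of the exponential for a fixed small arity. We do not know whether sticky sets of polynomial size attain the leading constant 1. Finally, the exponent in Theorem 5.1 exceeds the sticky lower bound by a factor of order $w$.

## Appendix. Proof of Lemma 4.8

We combine Lubell's random chain [Lub66] with the container algorithm of Kleitman and Winston [KW82]. Balogh et al. [BTW16] use this method for the Boolean lattice.

**Claim.** *If every element of $C\subseteq\Pi$ is comparable with at most $d<w$ other elements of $C$, then $|C|\le w^w/(1-d/w)$.*

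Choose a word in $[w]^w$ uniformly at random, and replace its letters by $\star$ one at a time in a uniformly random order. A word $x$ with $j$ stars lies on the resulting chain with probability
$$\frac1{\binom wj w^{w-j}}\ge w^{-w}.$$
Given this event, the original letters at the starred positions of $x$ are independent and uniform. So any fixed $y\succ x$ lies on the chain with conditional probability at most $1/w$. Hence each $x\in C$ is the first element of $C$ on the chain with probability at least $(1-d/w)w^{-w}$. These events are disjoint, which proves the claim.

Taking $d=0$ gives the bound on the size of an antichain.

To count antichains, note that $|\Pi|=(w+1)^w\le ew^w$. For $w<4$, the bound $\alpha(w)\le2^{|\Pi|}$ suffices. Let $w\ge4$ and $d=\sqrt w$, and fix a linear order on $\Pi$.

Given an antichain $A$, start with $C=\Pi$ and $S=\varnothing$. While some $x\in C$ is comparable with more than $d$ other elements of $C$, take the first such $x$ and remove it from $C$. If $x\in A$, also add $x$ to $S$ and remove from $C$ all elements comparable with $x$.

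At the end, $S\subseteq A\subseteq S\cup C$ and $|S|\le|\Pi|/d$. By the claim, $|C|\le(1+2/\sqrt w)w^w$. The set $S$ determines $C$, because the procedure runs identically when the test $x\in A$ is replaced by $x\in S$. So $A$ is specified by $S$ and a subset of $C$. With $\mathrm H$ the binary entropy function,
$$\log_2\alpha(w)\le \mathrm H(1/\sqrt w)\,e\,w^w+(1+2/\sqrt w)\,w^w=\big(1+O(\log w/\sqrt w)\big)w^w.\qquad∎$$
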